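# When Discrete-Valued Neural Communication Generalizes Out of Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete-valued neural communication (DVNC) quantizes the messages exchanged by the components of a graph network, transformer or modular recurrent network. It was proposed to improve out-of-distribution generalization, but its original theory covers only test data drawn from the training distribution. We determine which shifts it protects against. Consider inputs made of many independent attributes, with densities bounded above and below, and fix the message budget. Then small training error forces small test error for every DVNC network if and only if the shift preserves the law of each component's input and of each communicating pair. The bound does not depend on the input dimension, the message width, or the capacity and Lipschitz constants of the components. It holds even when the two distributions are almost mutually singular, and it is optimal up to a logarithm in the exponent. With continuous messages, no nontrivial shift has this property. The proof establishes a reverse hypercontractive inequality for overlapping views: in every dimension, a set of triples of uniform measure $\delta$ that is defined by pairwise conditions keeps measure $\delta^{O(\log\log(1/\delta))}$ under a three-way parity bias.

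## 1 Introduction

A model assembled from parts is expected to keep working when the things those parts observe occur in new combinations. Modularity alone does not ensure this. Components that exchange real vectors can pool everything they see, and the model can then rely on any coincidence in its training data.

Liu et al. (2021) proposed to pass the messages between components through a vector quantizer with $G$ heads and $L$ codes. They hypothesized that this promotes systematic generalization, and supported the hypothesis with out-of-distribution (OOD) experiments. Their theorems compare a sample with the distribution it was drawn from, so they leave the hypothesis open.

The question is harder than a count of transmitted bits suggests. DVNC quantizes the *result* of communication. Before that, an edge function or attention score sees two components at full precision, and real numbers from different edges are added. The network therefore has overlapping views of the input and combines them exactly.

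For shifts in the joint law of the components' attributes, we prove the following.

- With discrete messages, accuracy transfers across every shift that preserves the laws of single components and of communicating pairs, however powerful the components are.
- No other shift admits such a guarantee, and the dependence on the message budget is optimal up to a logarithm.
- With continuous messages, every nontrivial shift can raise the error from nearly zero to nearly one.

Section 2 states the results and applies them to the three architectures of Liu et al. Section 3 discusses earlier work, and Section 4 varies the assumptions. The proofs are in the appendix.

## 2 Discrete-Valued Communication under Shift and Theoretical Analysis

**Networks.** There are $M$ components, placed on the vertices of a graph $\Gamma$. Let $\Gamma[i]$ consist of $i$ and its neighbors. Component $j$ starts in a state $z_j$ that is a function of its input $x_j$. In each of $T$ rounds, every component $i$ computes

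$$
h_i=\sum_{a=1}^{H}\frac{\sum_{j\in\Gamma[i]}u_a(z_i,z_j)}{\sum_{j\in\Gamma[i]}w_a(z_i,z_j)}\in\mathbb R^m,
\qquad z_i\leftarrow f\big(z_i,\operatorname{vq}(h_i)\big),
\tag{1}
$$

where $u_a$ is vector-valued and $w_a>0$. The quantizer $\operatorname{vq}$ cuts its argument into $G$ segments and replaces each by the nearest of $L\ge2$ code vectors, breaking ties by index. The index chosen is a *token*. The prediction is a function of the final state of component 1.

The codebook is arbitrary, and all maps are arbitrary measurable functions. They may depend on the round, on $i$ and $j$, and on all tokens already emitted anywhere in the network. The *message budget* is

$$N=TMGL.$$

A *continuous network* is (1) with $\operatorname{vq}$ replaced by the identity.

**Shifts.** Each input has $d$ attributes, $x_j=(x_{j,1},\dots,x_{j,d})$, with values in arbitrary measurable spaces. We call $(x_{1,k},\dots,x_{M,k})$ the $k$-th *column*. A training law $P$ and a test law $Q$ form a **$(\Gamma,\kappa)$-shift** if:

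1. the columns are independent under both laws;
2. column $k$ has densities $p_k,q_k\in[\kappa,1/\kappa]$ with respect to some product probability measure $\mu_k=\bigotimes_j\mu_{j,k}$;
3. $p_k$ and $q_k$ have the same marginal on every vertex and every edge of $\Gamma$.

We also allow a latent *context* $U$, with the same law in training and testing, which determines the label. Component $j$ may observe any function of $(U,x_j)$, and conditions 1–3 need only hold given $U$. The context can carry arbitrary dependent data. We write $\operatorname{err}_P$ and $\operatorname{err}_Q$ for the probabilities of a wrong prediction, and call them the training and test errors.

For example, take three objects with $d$ signs each, and let $\Gamma$ be a triangle. Let each column have density $1+\frac12x_{1,k}x_{2,k}x_{3,k}$ in training and $1-\frac12x_{1,k}x_{2,k}x_{3,k}$ at test time. The total variation distance between $P$ and $Q$ is $1-e^{-\Omega(d)}$. Bounds based on that distance or on density ratios become vacuous as $d$ grows.

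| Communication type | Shifts across which accuracy transfers | Worst test error at training error $\varepsilon$ |
|---|---|---|
| Continuous | None (Theorem 2) | Arbitrarily close to 1 |
| Discrete-valued | Those preserving vertex and edge marginals (Theorems 1, 3) | At most $e^{N}\varepsilon^{c/\ln\ln(1/\varepsilon)}$ |

*Table 1: Guarantees that hold uniformly in the dimension and in the capacity of the components.*

**Theoretical Analysis.** Our main result applies to every network of the form (1), however it was trained.

**Theorem 1** *(with discretization).* There is $c=c(M,H,\kappa)>0$ such that, for every $(\Gamma,\kappa)$-shift, every DVNC network on $\Gamma$ and every $0<\varepsilon\le1/16$,

$$
\operatorname{err}_P\le\varepsilon\quad\Longrightarrow\quad \operatorname{err}_Q\le e^{N}\,\varepsilon^{\,c/\ln\ln(1/\varepsilon)} .
$$

In the next two theorems, $P=p^{\otimes d}$ and $Q=q^{\otimes d}$ for fixed column laws $p,q$. The label is constant, and $c>0$ depends only on $p$ and $q$.

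**Theorem 2** *(without discretization).* Let $\Gamma$ be connected and $p\ne q$. For every $d$, some continuous network with $T=M$ has $\operatorname{err}_P\le e^{-cd}$ and $\operatorname{err}_Q\ge1-e^{-cd}$. One may take either $m=1$, or $m=d$ with 1-Lipschitz edge and update maps.

**Theorem 3** *(limits of discretization).*

(a) If $p$ and $q$ differ on a vertex or an edge, some DVNC network with $T=G=1$ and $L=2$ has $\operatorname{err}_P\le e^{-cd}$ and $\operatorname{err}_Q\ge1-e^{-cd}$.

(b) If $\Gamma$ is connected and $p\ne q$, then for every $G\le d$, some DVNC network with $T=M$ and $L=2$ has $\operatorname{err}_P\le e^{-cG}$ and $\operatorname{err}_Q\ge1-e^{-cG}$.

(c) Let $\Gamma$ be a triangle. There are $p,q$ giving a $(\Gamma,\frac12)$-shift such that, for infinitely many $L$ and all large $d$, some DVNC network with $T=G=1$ has $\operatorname{err}_P\le e^{-L^{1/4}/2}$ and $\operatorname{err}_Q\ge\frac12$.

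Say that a class of networks *transfers* from $p$ to $q$ if, for every $\eta>0$, there is $\varepsilon>0$ such that $\operatorname{err}_P\le\varepsilon$ implies $\operatorname{err}_Q\le\eta$ for all $d$ and all networks in the class. Theorems 1, 2 and 3(a) give a characterization.

**Corollary.** Let $p,q$ have densities bounded above and away from zero with respect to a product probability measure, and fix $T,G,L,H$. DVNC networks transfer if and only if $p$ and $q$ agree on every vertex and edge of $\Gamma$. If $\Gamma$ is connected and $T\ge M$, continuous networks transfer if and only if $p=q$.

The theorems also determine how much training accuracy is needed. By Theorem 1, training error $e^{-CN\ln N}$ guarantees test error at most $\frac12$. By Theorem 3(b), training error $e^{-c'N}$ does not, for a suitable $c'>0$.

The proof of Theorem 1 follows the probability of an error as the law moves from $Q$ to $P$. After suitable conditioning, the error event contains a large set defined by pairwise conditions, whose measure is a bounded analytic function of the shift. Such a function cannot be tiny on a whole interval, so the error persists at some law very near $P$. It could still be tiny at $P$ itself. A density increment argument excludes this. Both steps require only the bounds on the densities and the message budget.

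**Graph neural networks.** Taking $H=1$ and $w_1=1/|\Gamma[i]|$ gives a quantized sum of edge messages. Theorem 1 then allows changes in the dependence between non-adjacent nodes, and in any dependence of order three or more, even when the receptive field covers the graph.

**Transformers.** For attention head $a$, let $w_a$ be the exponentiated score. Let $u_a$ be $w_a$ times the value vector after the output projection. Residual connections, normalization and feed-forward layers are part of $f$. Theorem 1 applies when every attention layer is quantized, with $\Gamma$ the attention pattern.

**Modular recurrent networks.** A private update followed by attention among modules, as in Goyal et al. (2021), is one round. A competition for activation compares the scores of pairs of modules, which can be done with extra binary tokens. Here $x_j$ is the stream read by module $j$, and an input read by all modules counts as context.

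## 3 Related Works

**Discrete bottlenecks and compositional generalization.** DVNC builds on vector quantization (van den Oord et al., 2017). The bound of Liu et al. (2021) for continuous messages involves the width and a Lipschitz constant, while their bound for discrete messages involves neither. Theorems 1 and 2 turn this comparison of in-distribution upper bounds into an OOD separation. Other guarantees for new combinations assume more about the predictor, such as a known composition function (Wiedemer et al., 2023) or a bilinear form (Simchowitz et al., 2023).

**Communication and correlated product spaces.** If $\Gamma$ has no edges, a token sequence defines a product set. Theorem 1 then follows, without the logarithm, from reverse hypercontractivity (Borell, 1982; Mossel et al., 2013). Related two-party results appear in Hadar et al. (2019) and Girish et al. (2023). Overlapping views never have a joint law of full support, which puts them outside that theory.

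Hązła et al. (2018) study laws without full support. Costa (2026) proves their same-set hitting statement for three positions. He combines a dimension-free bound for complex perturbations, adapted from Braverman and Minzer (2026), with the density Hales–Jewett theorem and triangle removal. Our Lemmas 1 and 5 are explicit counterparts of his complex bound. The other two tools give far weaker than polynomial rates, and we use neither. To our knowledge, no nearly polynomial dimension-free comparison was known for overlapping views, even in the three-object example above.

**Sets defined by pairwise conditions.** Step 2 of Lemma 2 is the sifting and spectral positivity argument of Kelley and Meka (2023), in the form of Kelley, Lovett and Meka (2024). Step 1 is modeled on the decompositions of Abboud et al. (2024). Wang, Wu and Yang (2026) use related tools to compare two laws on unitary groups with equal pair marginals. The method of Kelley, Lovett and Meka needs the second law to look uniform on large boxes. A constant bias fails this requirement, since it distorts a box that fixes $k$ columns by a factor exponential in $k$. We therefore apply the method only to a very small bias and cover the remaining distance by analytic continuation. Exact aggregation is handled with the density theorem of Fox, Pach and Suk (2016).

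## 4 Analysis and Ablations

**Swapping the inputs of a subnetwork.** Let $S$ be a set of components and $\partial S$ its outside neighbors. Redraw the inputs of $S$ from the training law, conditionally on those of $\partial S$. With superscripts denoting marginals, the new column density is

$$q_k=p_k^{S\cup\partial S}\,p_k^{S^c}\big/p_k^{\partial S}.$$

Every edge lies in $S\cup\partial S$ or in $S^c$, so this is a $(\Gamma,\kappa^3)$-shift. If $\Gamma$ has no edges, so that components only broadcast tokens, each input may come from a different training example with the same context.

**Quantizing an edge or a sum.** Suppose each $h_i$ involves at most one neighbor. Then Theorem 1 holds with $N=M^2+\lceil TMG\log_2L\rceil$ (Appendix B.1), matching the quantity $G\ln L$ of Liu et al. For quantized sums, Theorem 3(c) shows that a power of $L$ is unavoidable. The size of the codebook thus matters much more under shift than their first bound suggests.

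**Removing the lower bound on the densities.** With three objects, let $p$ be uniform and let $q$ be uniform on the sign triples of product one. All pair marginals agree. Component 1 can form $h=\operatorname{int}(x_1\odot x_2)-\operatorname{int}(x_3)$, where $\odot$ is the entrywise product and $\operatorname{int}$ is binary encoding. With codebook $\{-1,0,1\}$, the code 0 is chosen with probability $2^{-d}$ under $P$ and 1 under $Q$. So the lower bound in condition 2 cannot be dropped.

## 5 Discussion

Continuous messages let a network exploit any dependence among its inputs. A DVNC network can still exploit dependence within a communicating pair without limit. For all other dependence, the message budget bounds how far its errors can be concentrated on the test law.

**Limitations.** The guarantee is informative only when the training error is exponentially small in $N$. Theorem 3(b) shows that this is unavoidable for components of unrestricted capacity. The constant $c$ deteriorates quickly with $M$, $H$ and $1/\kappa$, and we do not know whether the factor $\ln\ln(1/\varepsilon)$ is necessary. The negative results concern the worst network in a class, which gradient descent need not find. We do not treat changes in the number of objects or in sequence length, which occur in the experiments of Liu et al.

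**Social Impact.** This work is mathematical. Its assumptions would have to be checked before it is used to certify a deployed model.

## A Additional theorems

A *test at $i$* is an event of the form

$$
\sum_{a=1}^H\frac{\sum_{j\in\Gamma[i]}u_{a,j}(x_i,x_j)}{\sum_{j\in\Gamma[i]}w_{a,j}(x_i,x_j)}\ \ge0\qquad(\text{or }>0),
$$

with real $u_{a,j}$ and positive $w_{a,j}$. Any event that depends on just one vertex or one edge is a test. An event is *$N$-simple* if it is a union of at most $2^N$ sets, each an intersection of at most $N$ tests.

**Theorem 4** *(simple events).* Let $(P,Q)$ be a $(\Gamma,\kappa)$-shift without context. Let $E$ be $N$-simple with $N\ge2$ and $Q(E)>0$, and put $\Lambda=N+\ln(1/Q(E))$. Then

$$P(E)\ge\exp(-C\Lambda\ln\Lambda),\qquad C=C(M,H,\kappa).$$

The central case concerns triples $x,y,z\in\{\pm1\}^d$. A *triangle set* is an intersection of three events that depend only on $(x,y)$, $(x,z)$ and $(y,z)$, respectively. Let $\pi$ denote uniform measure. For $\rho\in\mathbb C^d$, put

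$$K_\rho(x,y,z)=\prod_{k=1}^d(1+\rho_kx_ky_kz_k),\qquad\pi_\rho(R)=\mathbb E_\pi[\mathbf 1_RK_\rho].$$

A scalar $\rho$ stands for the constant vector.

**Theorem 5** *(reverse hypercontractivity for triangle sets).* For $\rho,\rho'\in(-1,1)$ there is $C$ such that, for all $d$, all triangle sets $R$ and all $\lambda\ge2$,

$$\pi_{\rho'}(R)\ge e^{-\lambda}\quad\Longrightarrow\quad\pi_\rho(R)\ge e^{-C\lambda\ln\lambda}.$$

## B Proofs

We use the following published results.

**(F1) Hypercontractivity** (O'Donnell, 2014, Chapters 9–10). For real $\theta$, let $\mathsf N_\theta g(y)=\mathbb E_z[g(z)\prod_k(1+\theta_ky_kz_k)]$ on the uniform cube. If $1<u\le v$ and all $|\theta_k|\le\theta_*:=\sqrt{(u-1)/(v-1)}$, then $\|\mathsf N_\theta g\|_v\le\|g\|_u$. Unequal $\theta_k$ are allowed because $\mathsf N_\theta=\mathsf N_{\theta/\theta_*}\mathsf N_{\theta_*}$ and the first factor is a contraction. By Hölder's inequality, $\mathbb E[f\,\mathsf N_\theta g]\le\|f\|_{1+\alpha}\|g\|_{1+\alpha}$ when all $|\theta_k|\le\alpha\le1$.

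**(F2) Semi-algebraic density** (Fox, Pach and Suk, 2016, Theorem 1.1). Consider a relation on a product of $k$ finite subsets of $\mathbb R^n$, defined by one polynomial inequality of degree at most $D$. If it has density at least $\frac12$, it contains a product of subsets of relative size at least $c(k,n,D)>0$.

**(F3) Approximation theory** (see Trefethen, 2013). A function that is analytic and bounded by 1 on $|w|\le\varrho$, where $\varrho>1$, has $n$-th Chebyshev coefficient at most $2\varrho^{-n}$ in modulus. A polynomial of degree $D$ bounded by $A$ on $[-t,t]$ has derivative at most $AD^2/t$ in modulus there (Markov). We also use Hermite's contour formula for the interpolation error.

### B.1 Proof of Theorem 1

Fix the context, and hence the label. Fix one of the $L^{TMG}\le2^N$ token sequences, and run each component as though these tokens had been emitted. Every state $z_j$ is then a function of $x_j$ alone. By induction on the rounds, the true run emits this sequence exactly when every $h_i$ computed from these states is quantized as prescribed.

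A segment $s$ is assigned the code $e$ exactly when $2\langle s,e-e'\rangle+\|e'\|^2-\|e\|^2\ge0$ for each other code $e'$, with strict inequality if $e'$ has a smaller index. Each of these is a test, because an additive constant can be absorbed by adding a multiple of $w_1$ to the first numerator. A wrong prediction is one more condition, on $x_1$. Since $TMG(L-1)+1\le N$, the error event is $N$-simple.

If each $h_i$ involves at most one neighbor, these conditions merge into one for each vertex and each edge. This gives the smaller $N$ of Section 4.

Let $\delta=\operatorname{err}_Q>0$ and $\Lambda=N+\ln(1/\delta)$. With probability at least $\delta/2$ over the context, the conditional test error is at least $\delta/2$. Theorem 4 for these contexts gives $\operatorname{err}_P\ge e^{-C\Lambda\ln\Lambda}$, with a larger $C\ge1$.

Put $u=\ln(1/\varepsilon)>e$, so that $u\le C\Lambda\ln\Lambda$. Whether $\Lambda\le u$ or $\Lambda>u$, it follows that $\Lambda\ge u/(C\ln u)$. Since $\delta=e^{N-\Lambda}$, the theorem follows. ∎

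### B.2 Proof of Theorem 2

Since $p\ne q$, there is a product set $A=\prod_jA_j$ with $\Delta=|p(A)-q(A)|>0$. Start from $z_j=(\mathbf 1\{x_{j,k}\notin A_j\})_{k\le d}$. Use

$$h_i=\sum_{j\in\Gamma[i]}z_j,\qquad z_i\leftarrow\min(h_i,1)\ \text{ entrywise}.$$

After $M$ rounds, the zeros of $z_1$ mark the columns that lie in $A$. Let the network predict wrongly exactly when their frequency is closer to $q(A)$ than to $p(A)$. Hoeffding's inequality gives the claim with $c=\Delta^2/2$.

For $m=1$, send $\sum_kz_{j,k}(M+1)^{-k}$ in place of $z_j$. The addition has no carries, so the receiver can recover the vector $h_i$. ∎

### B.3 Proof of Theorem 3

(a) Choose $A$, depending only on that vertex or edge, with $p(A)\ne q(A)$. One edge function performs the frequency comparison above, and one binary token reports the result.

(b) Use the network of B.2 on the first $G$ columns, with scalar segments and codebook $\{0,1\}$. The quantizer computes $\min(h_i,1)$.

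(c) Let $q$ be uniform on sign triples $(x,y,z)$, and let $p$ have density $1+xyz/2$. For an integer $r\ge1$, take $L-1=4^r/2$ disjoint blocks of $r$ columns. Component 1 forms the vector $h$ with entries

$$h_b=\mathbf 1\{x_ky_k=1\text{ throughout block }b\}+\mathbf 1\{z_k=1\text{ throughout block }b\}.$$

The codebook consists of $0$ and three times each standard basis vector. The code $0$ is chosen exactly when no $h_b$ equals 2. Let the network err in exactly this case.

The event $h_b=2$ has probability $4^{-r}$ under $Q$ and $(3/8)^r$ under $P$. Hence $\operatorname{err}_Q\ge\frac12$ and $\operatorname{err}_P\le\exp(-\frac12(3/2)^r)\le\exp(-\frac12L^{1/4})$. ∎

### B.4 Proof of Theorem 4

Lemmas 1 and 2 concern triangle sets. Lemmas 3 and 4 reduce general events and shifts to that setting. Lemmas 5 and 6 provide the steps from $Q$ to $P$. The first proof is a Cauchy–Schwarz argument in the style of Babai, Nisan and Szegedy (1992).

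**Lemma 1.** If $a,b,b'$ take values in $[0,1]$ and $\rho\in\mathbb C^d$ has all $|\rho_k|\le\frac13$, then

$$\big|\mathbb E_\pi[a(y,z)\,b(x,y)\,b'(x,z)\,K_\rho]\big|\le1 .$$

*Proof.* The square of the left side is at most $\mathbb E_{y,z}|\mathbb E_x\,bb'K_\rho|^2$. Expand with two copies $x,x'$. For $v=\pm1$,

$$(1+\rho_kx_kv)(1+\bar\rho_kx'_kv)=(1+|\rho_k|^2x_kx_k')(1+\theta_kv),\qquad\theta_k=\frac{\rho_kx_k+\bar\rho_kx_k'}{1+|\rho_k|^2x_kx'_k},$$

and $|\theta_k|\le\frac34$. With $f(y)=b(x,y)b(x',y)$ and $g(z)=b'(x,z)b'(x',z)$, the expansion is

$$\mathbb E_{x,x'}\Big[\prod_k(1+|\rho_k|^2x_kx_k')\sum_{S\subseteq[d]}\hat f(S)\hat g(S)\prod_{k\in S}\theta_k\Big].$$

The sum has modulus at most 1 by Parseval's identity. The first product is a probability density. ∎

**Lemma 2.** There are absolute constants $c,C>0$ with the following property. Let $R_0$ be a triangle set with $\pi(R_0)\ge e^{-\lambda}$, where $\lambda\ge2$. If $\rho$ is real and all $|\rho_k|\le c\lambda^{-10}$, then $\pi_\rho(R_0)\ge e^{-C\lambda}$.

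*Proof.* Write $\rho=t_*\gamma$ with $t_*=c\lambda^{-10}$ and $\gamma\in[-1,1]^d$. Let $\ell$ be an even integer in $[\lambda,\lambda+2]$, and set

$$\beta=10^{-3},\qquad n=\ell/\beta,\qquad r=3n\lambda .$$

*Step 1: density increment.* We maintain a box $X\times Y\times Z$ and a triangle set $R\subseteq R_0$ inside it, of relative density $\tau$. We start from the whole space and $R_0$. Call $X_1\times Y_1\subseteq X\times Y$ *large* if its relative size is at least $e^{-r}$.

Cut pieces from $R$ as follows. While the remainder of $R$ has density at least $(1+\beta^2)\tau$ in $X_1\times Y_1\times Z$ for some large $X_1\times Y_1$, cut off the part of the remainder in that box. The pieces are disjoint. Each is a triangle set, being the intersection of $R$ with a condition on $(x,y)$.

If the pieces cover at least a fraction $\beta^2$ of $R$, then one of them, $R'$, satisfies

$$\frac{\pi_\rho(R')}{\pi(R')}\le\beta^{-2}\,\frac{\pi_\rho(R)}{\pi(R)}.$$

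In that case move to $R'$ and its box, and begin again. Otherwise, try the same procedure on $(x,z)$, starting from $R$. Stop when neither attempt gives a move.

Each move multiplies $\tau$ by at least $1+\beta^2$, so there are at most $2\lambda/\beta^2$ moves. At the end,

$$
\tau\ge e^{-\lambda},\qquad\pi(X\times Y\times Z)\ge e^{-V},\qquad\frac{\pi_\rho(R_0)}{\pi(R_0)}\ge e^{-O(\lambda)}\frac{\pi_\rho(R)}{\pi(R)},
\tag{2}
$$

where $V=2\lambda r/\beta^2=O(\lambda^3)$. From now on, expectations and norms refer to the final box unless marked with $\pi$.

Let $R_{xy}$ be the remainder after the last attempt on $(x,y)$. Define

$$a(y,z)=\tau^{-1}\mathbb E_x\mathbf 1_R,\qquad b_0(x,y)=\tau^{-1}\mathbb E_z\mathbf 1_{R_{xy}} .$$

Both take values in $[0,e^\lambda]$. Moreover $\mathbb Ea=1$, $\mathbb Eb_0\ge1-\beta^2$, and $b_0$ has mean at most $1+\beta^2$ on every large rectangle. Writing functions as averages of indicators of their level sets, we obtain

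$$
\mathbb E[b_0(x,y)f(x)g(y)]\le(1+\beta^2)\,\mathbb E[f(x)g(y)]+e^{\lambda-r}\qquad(0\le f,g\le1).
\tag{3}
$$

Let $Y'=\{y:\mathbb E_xb_0\ge1-\beta\}$, and let $\theta$ be the fraction of $Y$ outside $Y'$. By (3) and $e^{\lambda-r}\le\beta^2$,

$$1-\beta^2\le(1-\beta)\theta+(1+\beta^2)(1-\theta)+\beta^2,$$

so $\theta\le3\beta$. The points of $R$ with $y\notin Y'$ therefore form a fraction at most $\beta^2+\theta\le4\beta$ of $R$.

Put $b=b_0/\mathbb E_xb_0$ for $y\in Y'$ and $b=0$ otherwise. Define $Z'$ and $b'(x,z)$ in the same way from the attempt on $(x,z)$. Then

$$
\mathbb E[a\mathbf 1_{Y'\times Z'}]\ge1-8\beta,\qquad b,b'\le2e^\lambda,\qquad abb'\le4e^{3\lambda}\mathbf 1_R .
\tag{4}
$$

For the last inequality, note that if $abb'>0$ at a triple, then each of its three pairs extends to a point of $R$. The triple then satisfies all three conditions defining $R$.

Let $\omega_t(y,z)=\mathbb E_x[bb'K_{t\gamma}]$ and $\varphi(t)=\mathbb E[a\,\omega_t]$. By (4), $\pi_\rho(R)\ge\pi(R)\varphi(t_*)/(4e^{3\lambda})$. In view of (2), it remains to prove $\varphi(t_*)\ge\frac14$.

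*Step 2: $\varphi(0)\ge\frac12$.* The quantity $\mathbb E_{y,y'}(\mathbb E_x\,b_0(x,y)b_0(x,y'))^n$ is the mean of a product of $2n$ factors, one for each edge of the bipartite graph $K_{n,2}$. Let $v_k$ be the mean of the product of the first $k$ factors, with $v_0=1$. Fix all variables except the two endpoints of the $k$-th edge. The earlier factors then split into a function of each endpoint, so (3) gives $v_k\le(1+\beta^2)v_{k-1}+e^{k\lambda-r}$. Hence $v_{2n}\le2(1+\beta^2)^{2n}$. Since $(1+\beta^2)/(1-\beta)\le e^{2\beta}$,

$$\mathbb E_{y,y'}\big(\mathbb E_x\,b(x,y)b(x,y')\big)^n\le2e^{4\ell}.$$

Let $\bar b=b-\mathbf 1_{Y'}(y)$ and $\psi(y,y')=\mathbb E_x\,\bar b(x,y)\bar b(x,y')$. On $Y'\times Y'$ we have $1+\psi=\mathbb E_x\,b(x,y)b(x,y')$, and elsewhere $\psi=0$. Every moment of $\psi$ is nonnegative, because

$$\mathbb E\psi^k=\mathbb E_{x^1,\dots,x^k}\Big(\mathbb E_y\prod_{s\le k}\bar b(x^s,y)\Big)^2 .$$

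Therefore $\binom n\ell\mathbb E\psi^\ell\le\mathbb E(1+\psi)^n\le3e^{4\ell}$, which gives $\mathbb E\psi^\ell\le3(e^4\beta)^\ell$. The same bound holds for the analogous $\psi'$, built from $\bar b'=b'-\mathbf 1_{Z'}(z)$.

Now $\omega_0-\mathbf 1_{Y'\times Z'}=\mathbb E_x\bar b\,\bar b'$. Expand its $\ell$-th power and apply Cauchy–Schwarz over $x^1,\dots,x^\ell$:

$$
\|\omega_0-\mathbf 1_{Y'\times Z'}\|_\ell\le\big(\mathbb E\psi^\ell\,\mathbb E\psi'^{\,\ell}\big)^{1/(2\ell)}\le\sqrt3\,e^4\beta<0.1 .
\tag{5}
$$

Also $\|a\|_{\ell/(\ell-1)}\le e^{\lambda/\ell}\le e$. Hölder's inequality and (4) give $\varphi(0)\ge1-8\beta-0.1e\ge\frac12$.

*Step 3: $\varphi$ is bounded on a short real interval.* Put

$$\alpha=\frac1{V+\ell(\lambda+1)},\qquad t_0=\frac{\alpha}{2\ell}=\Omega(\lambda^{-4}).$$

For $g:X\to[0,(2e^\lambda)^\ell]$, let $g^*=g\mathbf 1_X/\pi(X)$ on the whole cube. Since $g^*\le e^{1/\alpha}$ and $\mathbb E_\pi g^*=\mathbb Eg$,

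$$
\|g^*\|_{L^{1+\alpha}(\pi)}\le e\,(\mathbb Eg)^{1/(1+\alpha)} .
\tag{6}
$$

The same holds on $Y$ and $Z$.

Let $t$ be real with $|t|\le t_0$, and let $\mathbf x=(x^1,\dots,x^\ell)$. Treating each coordinate as a function of the sign $y_kz_k$ gives

$$\prod_{s\le\ell}K_{t\gamma}(x^s,y,z)=\Phi(\mathbf x)\prod_k(1+\theta_ky_kz_k),\qquad\Phi(\mathbf x)=\mathbb E_{v\sim\pi}\prod_{s,k}(1+t\gamma_kx^s_kv_k).$$

Here $\theta_k=\tanh\sum_s\operatorname{artanh}(t\gamma_kx_k^s)$, so $|\theta_k|\le2\ell|t|\le\alpha$. For fixed $\mathbf x$, apply the two-function form of (F1) to $(\prod_sb(x^s,\cdot))^*$ and $(\prod_sb'(x^s,\cdot))^*$. With (6) and $u^{1/(1+\alpha)}\le1+u$, this yields

$$\mathbb E\,\omega_t^\ell\le e^2\,\mathbb E_{\mathbf x}\Big[\Phi(\mathbf x)\Big(1+\mathbb E_{y,z}\prod_sb(x^s,y)b'(x^s,z)\Big)\Big].$$

Since $|t|\le\sqrt{\alpha/(\ell-1)}$, (F1) and (6) also give

$$\mathbb E_{\mathbf x}\Big[\Phi(\mathbf x)\prod_sg(x^s)\Big]=\|\mathsf N_{t\gamma}g^*\|^\ell_{L^\ell(\pi)}\le e^\ell(1+\mathbb Eg)^\ell .$$

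Use this with $g=1$ and with $g=b(\cdot,y)b'(\cdot,z)$. By (5), $\|1+\omega_0\|_\ell\le3$, so

$$\mathbb E\,\omega_t^\ell\le e^{\ell+2}(2^\ell+3^\ell)\le(5e^2)^\ell .$$

By Hölder's inequality, $0\le\varphi(t)\le5e^3<101$ on $[-t_0,t_0]$.

*Step 4: conclusion.* Lemma 1 gives $|\varphi(t)|\le4e^{3\lambda+V}$ for complex $|t|\le\frac13$. Since $t_0\le\frac16$, Cauchy's estimates show that a Taylor polynomial of degree $D=O(\lambda^3)$ is within $\frac1{16}$ of $\varphi$ on $[-t_0,t_0]$. By Step 3 and (F3), its derivative there is at most $102D^2/t_0=O(\lambda^{10})$. For small $c$ we have $t_*\le t_0$ and

$$\varphi(t_*)\ge\tfrac12-\tfrac18-O(\lambda^{10})\,t_*\ge\tfrac14 .\qquad∎$$

From here on, constants depend only on $M,H,\kappa$. A *$\Gamma$-set* is an intersection of events that each depend on one vertex or one edge.

**Lemma 3.** Let the $x_j$ be independent and uniform on finite sets. If an intersection $E$ of at most $N$ tests has probability at least $\delta$, then it contains a $\Gamma$-set of probability at least $\exp(-C(N+\ln(1/\delta)))$.

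*Proof.* Fix $i$ and $x_i$. After clearing denominators, a test at $i$ is a polynomial inequality of degree at most $H$ in the vectors $(u_{a,j},w_{a,j})_{a\le H}\in\mathbb R^{2H}$, one for each neighbor $j$. Append an unused coordinate so that distinct values of $x_j$ give distinct vectors. Apply (F2) to the test or its negation. It shows that every box of values for the neighbors has a sub-box, of relative size at least $c_0=c_0(M,H)$, on which the test is constant. For at most one neighbor this is immediate.

At each vertex $i$, run the following procedure for $n$ stages, starting from the full box of values for its neighbors.

1. Take the first unsettled test at $i$. By a fixed rule, choose such a sub-box of the current box. If all tests are settled, choose the current box.
2. For each neighbor $j$, record whether $x_j$ lies in the chosen side. Replace the current side by the part that contains $x_j$.
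3. If all answers are yes, the stage *succeeds* and the test is settled.

Given $x_i$ and the earlier answers at $i$, the neighbors' values are uniform on the current box. Each stage thus succeeds with conditional probability at least $c_0$. The number $S_i$ of successes satisfies $\mathbb E\,2^{-S_i}\le(1-c_0/2)^n$. For $n=\lceil(2/c_0)(N+\ln(2M/\delta))\rceil$, this gives $\Pr(S_i<N)\le\delta/(2M)$.

There are at most $2^{M^2n}$ joint records. So some record with all $S_i\ge N$ occurs together with $E$ with probability at least $2^{-M^2n}\delta/2$. This joint event is a $\Gamma$-set. Indeed, for a fixed record, the boxes used at $i$ are functions of $x_i$. Each recorded answer is therefore a condition on $(x_i,x_j)$, and the outcome of each test at $i$ is determined by $x_i$. ∎

We next decompose the shift. Let $\mathcal J$ consist of all triples of vertices and all non-adjacent pairs, and put $M_1=|\mathcal J|$. Let $\mathbb E_j$ integrate out the $j$-th entry of column $k$ under $\mu_k$. Then

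$$p_k-q_k=\sum_{S\subseteq[M]}\ \prod_{j\in S}(I-\mathbb E_j)\prod_{j\notin S}\mathbb E_j\,(p_k-q_k).$$

By condition 3, the terms in which $S$ is empty, a vertex or an edge vanish almost everywhere. Every other $S$ contains a member of $\mathcal J$. Assign its term to one such member. This gives

$$
p_k-q_k=\sum_{J\in\mathcal J}D_{k,J},\qquad\mathbb E_jD_{k,J}=0\ \ (j\in J),\qquad\sum_J\|D_{k,J}\|_\infty\le3^M/\kappa .
\tag{7}
$$

If $\mathcal J$ is empty then $P=Q$, so assume $M_1\ge1$.

Call a law $\nu$ *admissible* if its columns are independent, with densities $\nu_k\ge\kappa/2$ with respect to $\mu_k$. For $s\in\mathbb R^{\mathcal J}$, let $\nu[s]$ be the product with column densities $\nu_k+\sum_Js_JD_{k,J}$. Put $C_0=16M_13^M/\kappa^2$.

**Lemma 4.** Let $\nu$ be admissible. There is a random variable $W$, determining sets $J_k\in\mathcal J$ and numbers $\gamma_k\in[-C_0,C_0]$, such that every $\nu[s]$ with $\|s\|_\infty\le1/C_0$ can be sampled as follows. Draw $W$, whose law does not depend on $s$. Draw $\sigma_1,\dots,\sigma_M\in\{\pm1\}^d$ from the law $\pi_{W,s}$ with density

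$$
\prod_k\Big(1+s_{J_k}\gamma_k\prod_{j\in J_k}\sigma_{j,k}\Big)
\tag{8}
$$

relative to uniform measure. Output $x_j$ as a fixed function of $(W,\sigma_j)$.

*Proof.* Treat the columns independently. With probability $1-\kappa/2$, draw column $k$ from the density proportional to $\nu_k-\kappa/2$ and record it in $W$. In this case take $\gamma_k=0$ and any $J_k$.

Otherwise, record a uniform $J=J_k\in\mathcal J$ and two independent columns $\xi^+,\xi^-\sim\mu_k$. For a sign pattern $\sigma$ on $J$, let $\xi^\sigma$ have entries $\xi_j^{\sigma_j}$ for $j\in J$ and $\xi_j^+$ for $j\notin J$. The output column is $\xi^\sigma$ with $\sigma=(\sigma_{j,k})_{j\in J}$. Write $\chi(\sigma)=\prod_{j\in J}\sigma_j$, and set

$$\gamma_k=\frac{2M_1}{\kappa}\sum_{\sigma'\in\{\pm1\}^J}\chi(\sigma')D_{k,J}(\xi^{\sigma'}).$$

By (7), $|\gamma_k|\le C_0$.

Let $g$ be bounded. If $\sigma'_j\ne\sigma_j$ for some $j$, then integrating over $\xi_j^{\sigma'_j}$ shows that $\mathbb E[g(\xi^\sigma)D_{k,J}(\xi^{\sigma'})]=0$. Hence, for uniform $\sigma$,

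$$\mathbb E\big[g(\xi^\sigma)(1+s_J\gamma_k\chi(\sigma))\big]=\int g\Big(1+\frac{2M_1}{\kappa}s_JD_{k,J}\Big)d\mu_k .$$

Each $J$ occurs with probability $\kappa/(2M_1)$. Adding all cases gives the density $\nu_k+\sum_Js_JD_{k,J}$. ∎

For fixed $W$, tests in the $x_j$ become tests in the $\sigma_j$. We also need the following observation about a $\Gamma$-set $R$ of sign vectors. Choose $J\in\mathcal J$, and fix all signs except the $\sigma_{j,k}$ with $j\in J$ and $J_k=J$. Call what remains of $R$ a *$J$-section*. The density (8) factors into a part on the fixed signs, which does not involve $s_J$, and a part on the free signs, with biases $\rho_k=s_J\gamma_k$.

If $J$ is a triple, the section is a triangle set with weight $K_\rho$. If $J$ is a non-adjacent pair, the section is a product $A\times B$. Its weight then equals, for every $\rho$, that of the triangle set $\{x\in A,\ y\odot z\in B\}$. So Lemmas 1 and 2 apply to all $J$-sections.

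**Lemma 5.** Fix $W$ and a $\Gamma$-set $R$, and consider the polynomial $F(s)=\pi_{W,s}(R)$. With $r_1=6^{-M_1}/(3C_0)$, we have $|F(t,\dots,t)|\le4^{M_1}$ for all complex $|t|\le r_1$.

*Proof.* Suppose $\|s\|_\infty\le1/(3C_0)$ and all entries except possibly $s_J$ are real. Then $F(s)$ is an average, under a probability law, of weights of $J$-sections. Lemma 1 gives $|F(s)|\le1$.

Expand $F(r_1w)=\sum_{\mathbf n}c_{\mathbf n}\prod_J\mathsf T_{n_J}(w_J)$ in Chebyshev polynomials. Apply (F3) with $\varrho=6^{M_1}$ in the variable with the largest $n_J$. In each other variable, extracting a coefficient is an integration over $[-1,1]$ against a measure of total variation at most 2. Thus

$$|c_{\mathbf n}|\le2^{M_1}\varrho^{-\max_Jn_J}\le2^{M_1}6^{-\sum_Jn_J}.$$

The Chebyshev recurrence gives $|\mathsf T_n(w)|\le3^n$ for $|w|\le1$. Summing over $\mathbf n$ proves the claim. ∎

Now fix an intersection $E$ of at most $N$ tests, and write $\Lambda(\nu)=N+\ln(1/\nu(E))$. For $0\le t\le1$, let $P_t$ have independent columns with densities $q_k+t(p_k-q_k)$. Thus $P_0=Q$ and $P_1=P$.

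**Lemma 6.** There are $c_1,C>0$ such that the following hold whenever the starting law gives $E$ positive probability.

(a) *(Long step.)* Let $0<u\le\min(r_1/4,\,1-t)$ and $0<\eta\le\frac12$. There is $t'\in[t+(1-\eta)u,\ t+u]$ with $\Lambda(P_{t'})\le C\Lambda(P_t)\ln(1/\eta)$.

(b) *(Short step.)* Let $\nu$ be admissible. If $s$ vanishes except at $J$, and $|s_J|\le c_1\Lambda(\nu)^{-10}$, then $\Lambda(\nu[s])\le C\Lambda(\nu)$.

*Proof.* Apply Lemma 4 to $\nu$, taking $\nu=P_t$ in (a). Call $W$ *good* if $\pi_{W,0}(E)\ge\nu(E)/2$. This has probability at least $\nu(E)/2$. Since $\pi_{W,0}$ is uniform, Lemma 3 gives, for each good $W$, a $\Gamma$-set $R\subseteq E$ with $\pi_{W,0}(R)\ge e^{-C_1\Lambda(\nu)}$, where $C_1\ge1$. We use $R$ only to bound $\pi_{W,s}(E)$ for that $W$, so it need not be chosen measurably.

(a) Let $g(w)=4^{-M_1}F(uw,\dots,uw)$. By Lemma 5, $|g|\le1$ on $|w|\le4$. Choose an integer $n=O(\Lambda(\nu))$, independent of the good $W$, such that $g(0)\ge2\cdot3^{-n}$.

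Let $\tilde g$ be the polynomial of degree less than $n$ that agrees with $g$ at the nodes $w_i=1-\eta i/n$, $0\le i<n$. Hermite's formula gives

$$|g(0)-\tilde g(0)|=\frac1{2\pi}\left|\oint_{|w|=4}\frac{g(w)}{w}\prod_i\frac{w_i}{w-w_i}\,dw\right|\le3^{-n}.$$

Lagrange's formula then gives

$$3^{-n}\le|\tilde g(0)|\le\max_ig(w_i)\sum_{i=0}^{n-1}\frac{(n/\eta)^{n-1}}{i!\,(n-1-i)!}\le\Big(\frac{2e}\eta\Big)^n\max_ig(w_i).$$

Therefore $\sum_i\pi_{W,(uw_i,\dots,uw_i)}(E)\ge(\eta/17)^n$ for every good $W$. Averaging over $W$, some $i$ satisfies

$$P_{t+uw_i}(E)\ge\frac{\nu(E)}{2n}\Big(\frac\eta{17}\Big)^n .$$

This proves (a).

(b) Fix a good $W$ and put $\lambda=C_1\Lambda(\nu)+\ln2$. The signs fixed in a $J$-section are uniform under $\pi_{W,s}$. With probability at least $e^{-\lambda}$, the section has uniform measure at least $e^{-\lambda}$. For small $c_1$, the biases $s_J\gamma_k$ satisfy the hypothesis of Lemma 2. Hence $\pi_{W,s}(E)\ge e^{-O(\lambda)}$, and averaging over $W$ proves (b). ∎

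*Proof of Theorem 4.* Replace the $N$-simple event by the most likely, under $Q$, of its intersections of tests. Call this intersection $E$. Then $\Lambda(P_0)\le2\Lambda$.

Start at $t=0$. While $1-t>r_1/4$, take a long step with $u=r_1/4$ and $\eta=\frac12$. There are at most $8/r_1$ such steps, so we reach $t$ with $0<1-t\le r_1/4$ and $\Lambda(P_t)\le C\Lambda$.

Take one more long step, with $u=1-t$ and $\eta=c_2\Lambda^{-20}$, where $c_2\le\frac12$ is chosen below. We reach $t'$ with

$$0\le1-t'\le\eta,\qquad\Lambda(P_{t'})\le C\Lambda\ln(1/\eta).$$

Finally, for each $J\in\mathcal J$ in turn, add $(1-t')D_{k,J}$ to every column density. By (7), the last law is $P$. All intermediate densities are at least $\kappa-\eta3^M/\kappa\ge\kappa/2$ when $c_2$ is small, so the intermediate laws are admissible.

As long as Lemma 6(b) applies, each of these laws $\nu$ satisfies $\Lambda(\nu)\le C_2\Lambda\ln(1/\eta)$, with $C_2$ independent of $c_2$. Since $\ln^{10}(1/\eta)=O(\eta^{-1/2})$,

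$$\eta\,\Lambda(\nu)^{10}\le C\Lambda^{10}\sqrt\eta=C\sqrt{c_2}\le c_1$$

for small $c_2$. By induction, Lemma 6(b) applies at all $M_1$ steps. Hence

$$\ln\frac1{P(E)}\le C_2\Lambda\ln(1/\eta)\le C\Lambda\ln\Lambda .\qquad∎$$

### B.5 Proof of Theorem 5

Let $\Gamma$ be a triangle and $\kappa=1-\max(|\rho|,|\rho'|)$. All pair marginals of $\pi_\rho$ and $\pi_{\rho'}$ are uniform, so these laws form a $(\Gamma,\kappa)$-shift. A triangle set is an intersection of three tests. Apply Theorem 4 with $H=1$ and $N=3$. ∎
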